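# ON CONCAVE MINIMIZATION UNDER NESTED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**1.** A concave function can have many local minima on a polyhedron, so that its minimization calls for a global argument. Zukhovitskii, Polyak and Primak $^{(1)}$ treated the case in which the function is separable, the variables are nonnegative, and their partial sums have strictly increasing positive upper bounds, some of which may be imposed as equalities. They showed that this problem reduces to finding a shortest path in a network with $O(n^2)$ arcs, where $n$ is the number of variables. Related reductions were already known for lot sizing $^{(2)}$ and for the assortment problem $^{(3)}$.

The proof in $^{(1)}$ rests on two general theorems: a concave function attains its minimum on a polytope at a vertex, and a vertex is determined by $n$ active constraints. The vertices are then classified by counting these constraints. A second route, that of Zangwill $^{(4)}$, keeps the first theorem and classifies the vertices as extreme flows in an auxiliary network; see $^{(5)}$ for a recent use of such a description. The most elementary route known to us is the exchange argument, which goes back to $^{(2)}$ and appears in a recent, more general form in $^{(6)}$, Theorem 1. One selects two coordinates, transfers an amount between them, and checks the intervening constraints. One must then either invoke the vertex theorem or show that repeated transfers terminate.

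This note proves the full result of $^{(1)}$ by a single substitution, which turns the polyhedron into a cube and leaves the objective concave in each variable separately. The only fact about concavity then needed is that a concave function on a segment is smallest at one of its ends.

The theorem and the network belong to $^{(1)}$, and the ingredients of the proof also have precedents. Pitman and Stanley $^{(7)}$ showed that the polyhedron without equalities is combinatorially a cube. Our variables are "stick-breaking" fractions; in the language of flows they are the routing fractions of Gallager $^{(8)}$. Rounding coordinates one at a time is a standard device for multilinear functions $^{(9)}$. What is offered here is their combination into a proof, which we have not found in the literature. None of the cited results is used below.

**2.** Fix numbers $0=\alpha_0<\alpha_1<\dots<\alpha_n$, a possibly empty set $E\subseteq\{1,\dots,n\}$, and concave functions $f_i:[0,\alpha_i]\to\mathbb R$. For $x\in\mathbb R^n$ write $s_0=0$ and $s_i=x_1+\dots+x_i$. Put

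$$
\Omega=\{x:\ x_i\ge 0,\ \ s_i\le\alpha_i\ \ (i=1,\dots,n);\quad s_i=\alpha_i\ \ (i\in E)\}. \tag{1}
$$

The problem is

$$
\text{minimize }\ F(x)=\sum_{i=1}^n f_i(x_i)\quad\text{over } x\in\Omega. \tag{2}
$$

The $f_i$ need not be continuous, monotone or nonnegative, and the existence of a minimum is part of what will be proved. In particular, (2) includes the problem of unification of parts considered in $^{(1)}$. There $E=\{n\}$, $f_i(0)=0$, and $f_i(x_i)=b_ix_i+c_i$ for $x_i>0$, with set-up costs $c_i\ge0$.

**3.** The two inequalities with index $i$ in (1) say that $s_i$ lies in the segment $[s_{i-1},\alpha_i]$. We take its relative position in that segment as a new variable:

$$
s_i=(1-t_i)\,s_{i-1}+t_i\,\alpha_i\qquad(i=1,\dots,n). \tag{3}
$$

Let

$$
Q=\{t\in[0,1]^n:\ t_i=1\ \text{ for } i\in E\},
$$

and call the points of $Q\cap\{0,1\}^n$ *corners*. For $t\in Q$, formula (3) determines $s_1,\dots,s_n$ in turn, and with them the point $x(t)$ with coordinates $s_i-s_{i-1}$.

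If the constraints with indices below $i$ hold, then $s_{i-1}\le\alpha_{i-1}<\alpha_i$. So as $t_i$ runs from $0$ to $1$, the sum $s_i$ runs exactly once through $[s_{i-1},\alpha_i]$. Here $x_i=0$ means $t_i=0$, and $s_i=\alpha_i$ means $t_i=1$. By induction on $i$, the map $t\mapsto x(t)$ is a bijection of $Q$ onto $\Omega$.

Now let $t_k$ alone vary. The sums before $s_k$ do not change, $s_k$ is affine in $t_k$, and each later sum is a fixed affine function of the preceding one. Thus $x(t)$ is affine in $t_k$. We have proved

**Lemma 1.** *The map $t\mapsto x(t)$ is a bijection of $Q$ onto $\Omega$. If $k\notin E$, and $t^0,t^1$ are obtained from $t\in Q$ by replacing $t_k$ with $0$ and $1$ respectively, then*

$$
x(t)=(1-t_k)\,x(t^0)+t_k\,x(t^1). \tag{4}
$$

By (4) and the concavity of $F$,

$$
F(x(t))\ \ge\ \min\{F(x(t^0)),\,F(x(t^1))\}.
$$

So $t_k$ can be replaced by $0$ or by $1$, with the other $t_i$ unchanged, without increasing the cost. Doing this once for each $k\notin E$ leads from any $t\in Q$ to a corner that costs no more. As there are finitely many corners, we obtain

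**Lemma 2.** *If $e$ minimizes $F(x(e))$ among the corners, then $x(e)$ minimizes $F$ on $\Omega$.*

**Remark.** The points $x(e)$, with $e$ a corner, are exactly the vertices (extreme points) of $\Omega$. This is not needed to solve (2), but it is part of the result of $^{(1)}$. If $0<t_k<1$ for some $k$, then by Lemma 1 the point $x(t)$ lies strictly between two distinct points of $\Omega$, and is not a vertex. Conversely, suppose that $x(e)$ is the midpoint of $y,z\in\Omega$. Every inequality in (1) that is tight at $x(e)$ is then tight at $y$ and at $z$. These tight inequalities say that $t_i=e_i$ for all $i$, so $y=z=x(e)$.

**4.** At a corner, each step of (3) either leaves the partial sum unchanged or raises it to $\alpha_i$. The network records these two moves. Its nodes are the pairs $(i,j)$ with $0\le j\le i\le n$, where $(i,j)$ stands for the state $s_i=\alpha_j$. For $0\le j<i\le n$ its arcs are as follows.

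| Choice | Arc | Label | Present |
|---|---|---|---|
| $e_i=0$ | $(i-1,j)\to(i,j)$ | $0$ | if $i\notin E$ |
| $e_i=1$ | $(i-1,j)\to(i,i)$ | $\alpha_i-\alpha_j$ | always |

Call a path *complete* if it leads from $(0,0)$ to one of the nodes $(n,j)$. Merging these last nodes into one gives the network of $^{(1)}$, up to numbering and unreachable nodes.

A complete path is a sequence of choices $e_1,\dots,e_n$ with $e_i=1$ for $i\in E$, that is, a corner $e$. By (3) and induction on $i$, the point $x(e)$ has $s_i=\alpha_j$ whenever the path visits $(i,j)$. Each label is therefore the difference $s_i-s_{i-1}$, so the labels along the path are the coordinates of $x(e)$.

**5.** If an arc with label $\xi$ enters a node $(i,j)$, give it the length $f_i(\xi)$. The complete path $e$ then has length $F(x(e))$. Lemma 2 and the remark after it yield the result of $^{(1)}$.

**Theorem.** *Under the assumptions of Section 2, reading the labels along a path gives a one-to-one correspondence between the complete paths and the vertices of $\Omega$. The length of a path equals the value of $F$ at its vertex. The minimum in (2) is attained, and the labels of any shortest complete path form a minimizer.*

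A shortest path is found in one pass through the nodes. Let $d(i,j)$ be the distance from $(0,0)$ to $(i,j)$, so that $d(0,0)=0$. Considering the last arc of a path gives, for $i=1,\dots,n$,

$$
d(i,i)=\min_{0\le j<i}\{d(i-1,j)+f_i(\alpha_i-\alpha_j)\},
$$

and, for $j<i$,

$$
d(i,j)=\begin{cases}d(i-1,j)+f_i(0),& i\notin E,\\ +\infty,& i\in E.\end{cases}
$$

The optimal value is $\min_j d(n,j)$, and a minimizer is recovered by retracing the arcs at which the minima were attained. Each of the at most $n(n+1)$ arcs is examined once. Problem (2) is thus solved with $O(n^2)$ function evaluations, arithmetic operations and comparisons.
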